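# Near-Optimal by Design: The Sharp Degree Exponent of Infinitesimal-Horizon MPC under Constraint Tightening

Claude

*Autonomous unpublished manuscript*

**Abstract.** Infinitesimal-horizon model predictive control evaluates one small quadratic program online. Its polynomial terminal cost and barrier are certified offline by a sum-of-squares (SOS) program. This paper determines how much performance such a certificate has to give up. We consider polynomial control-affine systems with stabilizable linearization, quadratic stage cost, compact state constraints, and polytopic input constraints. The benchmark is the infinite-horizon optimal cost under an arbitrarily slight but fixed tightening of the constraints, on any one of its sublevel sets. For all $\delta,k>0$ and all large $d$, the SOS constraints have a solution of degree $d$ whose safe set misses at most volume $d^{-1+\delta}$ of that sublevel set, and whose certified cost exceeds the benchmark by at most $d^{-k}$. The value function need not be regular, and the state constraints need not be convex. A planar example shows that the two errors cannot both be $o(1/d)$.

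## I. Introduction

Model predictive control (MPC) approximates constrained infinite-horizon optimal control at a considerable online cost. Olucak, de Oliveira, and Cunis [1] move this cost offline. Their infinitesimal-horizon MPC ($\partial$MPC) solves a quadratic program (QP) in the current input, built from a polynomial control Lyapunov function $\hat V$ and a compatible polynomial control barrier function $\hat h$. Every solution of their SOS program yields a safe and stabilizing controller; a robust version appears in [2]. The two polynomials are meant to approximate the infinite-horizon value function and the controllable set. Whether they can do so, and at what degree, is not addressed.

There is reason for doubt. The value function has kinks where two optimal strategies compete, for instance behind an obstacle. Smoothing a kink preserves the Hamilton–Jacobi inequality that bounds the cost from below, but destroys the one that certifies a controller. The barrier must therefore cut the kinks out, and what remains must be invariant.

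Existing results do not settle the question. Converse theorems for compatible Lyapunov and barrier functions [3] start from regular safe and stabilizing feedbacks and do not concern optimality or degree. Convergence rates for the moment-SOS hierarchy in optimal control [4], [5] concern lower bounds on the value function. The performance bound of [6] involves the $W^{1,\infty}$ distance from a polynomial to the value function, which cannot tend to zero in the presence of a kink. Closest to our aim are [7] and [8]. The former obtains asymptotically optimal rational controllers for discounted problems, without a rate and assuming that regular near-optimal feedbacks exist. The latter proves convergence of smooth feedback laws for nonsmooth value functions, but provides no polynomial certificates. Effective Positivstellensätze such as [9] treat a fixed polynomial on a fixed set, whereas here both change with the accuracy.

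The contributions of this paper are the following. They assume the setting of Section II, including a fixed tightening of the constraints in the benchmark.

*a) Completeness:* The SOS constraints of [1] have solutions that match the benchmark arbitrarily well, in cost and in covered volume.

*b) Rates:* At degree $d$, which includes the multipliers, the lost volume is at most $d^{-1+\delta}$ and the excess cost is below any prescribed power of $1/d$. The exponents do not depend on the dimension.

*c) Sharpness:* In a planar example, lost volume and excess cost cannot both be $o(1/d)$.

Several ideas are borrowed. Optimal feedback is used away from a repulsive singular set in [10]. Replacing smooth maps by piecewise Taylor polynomials to estimate volumes is Yomdin's method [11]. Truncating smooth sum-of-squares decompositions appears in [12], and the Chebyshev identities that absorb the remainder appear in [13]. The new step is an invariant barrier of resolution $r$ that removes all singularities at a price of volume $r^{1-o(1)}$.

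Section II states the problem. Section III gives the main results and constructs the barrier. Section IV turns it into an SOS certificate, and Section V proves the lower bound.

## II. Problem Statement

Consider the system, stage cost, and constraints
$$\dot x=f(x,u)=f_0(x)+G(x)u,\qquad L(x,u)=x^\top Qx+u^\top Ru,\tag{1}$$
$$\mathcal X=\{x\in\mathbb R^n\mid g(x)\le0\},\qquad \mathcal U=\{u\in\mathbb R^m\mid \langle w_i,u\rangle\le1,\ i=1,\dots,n_{\mathcal U}\}.$$

**Assumption 1.** The functions $f_0,G,g$ are polynomial, with $f_0(0)=0$ and $g(0)<0$. The sets $\mathcal X$ and $\mathcal U$ are compact, $Q$ and $R$ are positive definite, and $(Df_0(0),G(0))$ is stabilizable.

### A. The Benchmark

A *tightening* is a pair of compact sets $\mathcal X_{\rm t}\subset\{g<0\}$ and $\mathcal U_{\rm t}\subset\operatorname{int}\mathcal U$. Its value function is
$$V_{\rm t}(x_0)=\inf\Big\{\int_0^\infty L(x,u)\,dt\ \Big|\ \dot x=f(x,u),\ x(0)=x_0,\ x(t)\in\mathcal X_{\rm t},\ u(t)\in\mathcal U_{\rm t}\Big\},$$
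with $\inf\varnothing=\infty$. No controller that respects the tightened constraints has a lower cost, whatever its prediction horizon.

### B. Infinitesimal-Horizon MPC

Fix a gain $a>0$ and let $\Sigma[x]$ be the cone of SOS polynomials.

**Definition 1.** A *certificate of degree $d$* consists of polynomials $\hat V,\hat h,\hat\kappa$ and multipliers $s_1,s_2,s_{3,i},s_4\in\Sigma[x]$, all of degree at most $d$, such that $\hat V(0)=0$, $\hat h(0)<0$, and for some $\gamma>0$,
$$\begin{aligned}
\hat V-\gamma|x|^2&\in\Sigma[x],&&\text{(2a)}\\
s_1\hat h-g-\gamma&\in\Sigma[x],&&\text{(2b)}\\
s_2\hat h-\langle\nabla\hat h,f(\cdot,\hat\kappa)\rangle-a\hat h-\gamma&\in\Sigma[x],&&\text{(2c)}\\
s_{3,i}\hat h+1-\langle w_i,\hat\kappa\rangle-\gamma&\in\Sigma[x],&&\text{(2d)}\\
s_4\hat h-\langle\nabla\hat V,f(\cdot,\hat\kappa)\rangle-L(\cdot,\hat\kappa)&\in\Sigma[x].&&\text{(2e)}
\end{aligned}$$
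Its *safe set* is $\hat{\mathcal R}=\{\hat h\le0\}$.

These are the constraints of the SOS program in [1, Section IV], with the level absorbed into $\hat h$ and an additional margin in (2b)–(2d). The $\partial$MPC feedback is
$$\kappa_\partial(x)=\operatorname*{arg\,min}_{u\in\mathcal U}\ L(x,u)+\langle\nabla\hat V(x),f(x,u)\rangle\quad\text{s.t.}\quad\langle\nabla\hat h(x),f(x,u)\rangle\le-a\hat h(x).\tag{3}$$
We use the following form of [1, Theorem 1].

**Lemma 1.** *Given a certificate, $\hat{\mathcal R}\subset\mathcal X$ is invariant under (3), the origin is asymptotically stable on $\hat{\mathcal R}$, and every closed-loop solution from $x_0\in\hat{\mathcal R}$ has cost at most $\hat V(x_0)$.*

*Proof.* By (2b), $\hat{\mathcal R}$ is a compact subset of $\{g<0\}$. Near it, $\hat\kappa(x)$ is strictly feasible for the strictly convex QP, so $\kappa_\partial$ is well defined and continuous. The constraint in (3) gives invariance. By (2e), the optimal value is nonpositive on $\hat{\mathcal R}$. Hence $\frac{d}{dt}\hat V\le-L$, and the remaining claims follow from (2a). ∎

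## III. Methodology

We first state the two main results.

**Theorem 1.** *Let Assumption 1 hold. Fix a tightening and numbers $a,c,\delta,k>0$. For every sufficiently large $d$ there is a certificate of degree $d$ such that*

1. $\operatorname{vol}\big(\{V_{\rm t}\le c\}\setminus\hat{\mathcal R}\big)\le d^{-1+\delta}$;
2. *$\hat V\le V_{\rm t}+d^{-k}$ on all of $\hat{\mathcal R}$.*

**Theorem 2.** *There are a planar problem satisfying Assumption 1, a tightening, and $c,\gamma_0>0$ with the following property. For every $d\ge1$ and every certificate with $\deg\hat V\le d$, the set of $x\in\{V_{\rm t}\le c\}$ for which $x\notin\hat{\mathcal R}$ or $\hat V(x)>V_{\rm t}(x)+\gamma_0/d$ has area at least $\gamma_0/d$.*

Thus accuracy $\varepsilon$ in both volume and cost is always reached at degree $\varepsilon^{-1-o(1)}$, and the exponent $1$ cannot be lowered. The threshold for $d$ in Theorem 1 depends on all the fixed data, including the tightening. If no rate is required, the tightening can be removed.

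**Corollary 1.** *Under Assumption 1, let $V_\circ$ be the pointwise infimum of $V_{\rm t}$ over all tightenings. There is a sequence of certificates such that almost every $x$ with $V_\circ(x)<\infty$ lies in $\hat{\mathcal R}_j$ for all large $j$ and satisfies $\hat V_j(x)\to V_\circ(x)$.*

*Proof.* Apply Theorem 1 to the tightening $\{g\le-1/j\}$, $(1-1/j)\,\mathcal U$, with $c=j$ and both errors below $2^{-j}$. The Borel–Cantelli lemma gives membership and $\limsup\hat V_j\le V_\circ$ almost everywhere. Conversely, $\hat V_j\ge V_\circ$ on $\hat{\mathcal R}_j$, because the closed loop under $\hat\kappa_j$ respects the tightening $\hat{\mathcal R}_j$, $\hat\kappa_j(\hat{\mathcal R}_j)$. ∎

To prove Theorem 1, we pass to a penalized problem whose extremals depend smoothly on a parameter $\theta$. Its value function is singular only because the map from $\theta$ to the state folds and overlaps. Where the Jacobian determinant of this map is $\Delta$, resolution $r$ in the state space permits resolution $r/\Delta$ in $\theta$. Discarding a layer of that width costs state-space volume of order $\Delta\cdot r/\Delta=r$, however degenerate the map is.

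### A. A Penalized Problem

After scaling, $\mathcal X$ lies in the open unit ball. In this section we multiply $f$ by a compactly supported smooth cutoff equal to $1$ on $[-2,2]^n$.

Choose $s_0\in(0,1)$ with $\mathcal U_{\rm t}\subset s_0\,\mathcal U$. Let $\zeta:(-\infty,1)\to[0,\infty)$ be smooth and convex, zero on $(-\infty,s_0]$, and tending to infinity at $1$. Choose compact neighbourhoods $\mathcal K_1\subset\operatorname{int}\mathcal K_2$ of $\mathcal X_{\rm t}\cup\{0\}$ with $\mathcal K_2\subset\{g<0\}$. Let $\pi$ be smooth, zero near $\mathcal X_{\rm t}\cup\{0\}$, and equal to a large constant outside $\mathcal K_1$. Put
$$\tilde L(x,u)=L(x,u)+\pi(x)^2+\sum_i\zeta(\langle w_i,u\rangle)^2.\tag{4}$$

Let $W(x)$ be the infimum of $\int_0^\infty\tilde L\,dt$ over inputs in $\operatorname{int}\mathcal U$, without state constraints. Velocities are bounded, so a trajectory starting outside $\mathcal K_2$ spends a fixed positive time outside $\mathcal K_1$. If the constant in $\pi$ is large enough, then
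$$W\le V_{\rm t},\qquad\{W\le c+1\}\subset\mathcal K_2.\tag{5}$$
By weak compactness and convexity in $u$, the function $W$ is lower semicontinuous and the infimum is attained whenever it is finite.

The Hamiltonian
$$H(x,p)=\min_u\ \tilde L(x,u)+\langle p,f(x,u)\rangle$$
is concave in $p$ and has a unique minimizer $\upsilon(x,p)\in\operatorname{int}\mathcal U$. Both $H$ and $\upsilon$ are smooth by the implicit function theorem.

The penalties vanish near the origin. By Lukes' theorem [14], stabilizability and $Q,R\succ0$ give an analytic solution $W_0$ of $H(x,\nabla W_0)=0$ near $0$, with $W_0(0)=0$, $\nabla W_0(0)=0$, and $\nabla^2W_0(0)\succ0$. Take $c_0\in(0,1/5)$ so small that the local sublevel set $\Omega=\{W_0\le5c_0\}$ is a compact convex neighbourhood of $0$ containing no other critical point.

On $\Omega$ we have $\frac d{dt}W_0\ge-\tilde L$ for all inputs, with equality for $\upsilon(x,\nabla W_0)$. A trajectory of finite cost tends to $0$. If it ever lies outside $\Omega$, it therefore pays at least $5c_0$ after its last entry. Consequently, $W=W_0$ on $\Omega$ and $W\ge5c_0$ elsewhere.

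### B. Extremals

Let $\Gamma=\{W=c_0\}$, a smooth compact hypersurface. For $\theta=(\omega,t)\in\Gamma\times\mathbb R$, where $t$ is the time to go until $\Gamma$, define $X,P,S$ by
$$\partial_tX=-H_p(X,P),\qquad\partial_tP=H_x(X,P),\qquad\partial_tS=\tilde L(X,\upsilon(X,P)),$$
with values $\omega$, $\nabla W(\omega)$, $c_0$ at $t=0$. The solutions are global and smooth, since $H_p$ is bounded and $H_x$ grows at most linearly in $p$. As usual in the method of characteristics, $H(X,P)=0$ and $dS=\langle P,dX\rangle$.

Clearly $S\ge W\circ X$. Call $\theta$ *optimal* if equality holds. If $(\omega,t)$ is optimal, then so is $(\omega,t')$ for all $t'\le t$. Moreover, there is $t_0>0$ such that every $\theta$ with $t\le t_0$ is optimal and satisfies $X\in\operatorname{int}\Omega$ and $P=\nabla W(X)$.

**Lemma 2.** *There are $T,\Lambda>0$ such that, with $\Theta=\Gamma\times[-1,T+1]$:*

1. *every $x$ with $c_0\le W(x)\le c+1$ equals $X(\theta)$ for an optimal $\theta\in\Gamma\times[0,T]$;*
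2. *for all $\theta\in\Theta$ and all $z$ with $W(z)\le c+1$,*
$$W(z)\le S(\theta)+\langle P(\theta),z-X(\theta)\rangle+\Lambda|z-X(\theta)|^2,\tag{6}$$
$$W(z)\le S(\theta)+\Lambda|z-X(\theta)|;\tag{7}$$
3. *$(X,P)$ is a bi-Lipschitz embedding of $\Theta$.*

*Proof.* 1) The stage cost has a positive lower bound on $\{W\ge c_0\}$, so an optimal trajectory reaches $\Gamma$ at a time $t$ bounded by a constant $T$. Its input $u$ minimizes $\int_0^t\tilde L+W(x(t))$, and $W$ is smooth near the endpoint. Let $p$ be the adjoint with terminal value $\nabla W(x(t))$, and put $v=\upsilon(x,p)$. Compare $u$ with $u+s(v-u)$ as $s\downarrow0$. Convexity of $\tilde L$ in $u$ gives
$$\int_0^t\tilde L(x,v)-\tilde L(x,u)+\langle p,G(x)(v-u)\rangle\ge0 .$$
Hence $u=v$ almost everywhere, which proves the claim.

2) For $t>0$, apply the open-loop input of the extremal $\theta$ from a point $z$ near $X(\theta)$, and charge $W$ at the endpoint. This cost majorizes $W(z)$. It has value $S(\theta)$ and gradient $P(\theta)$ at $X(\theta)$, and a bounded Hessian on a ball of fixed radius. For $t\le0$, use the smoothness of $W$. This proves (6) for $z$ near $X(\theta)$. Enlarging $\Lambda$ covers the remaining $z$ and gives (7).

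3) The map is an immersion at $t=0$, because the optimal flow crosses $\Gamma$ transversally. The Hamiltonian flow propagates this to all $t$. The map is injective because an orbit through $(\omega,\nabla W(\omega))$ afterwards stays over $\{W<c_0\}$. An injective immersion of a compact manifold is bi-Lipschitz. ∎

Cover $\Gamma$ by finitely many smooth charts defined near $[-2,2]^{n-1}$, such that the images of $[-1,1]^{n-1}$ already cover $\Gamma$. In each chart, $\theta$ ranges over
$$\Pi=[-2,2]^{n-1}\times[-1,T+1]\ \supset\ \Pi_0=[-1,1]^{n-1}\times[0,T].$$
Let $\Delta=\pm\det DX$, with the sign chosen so that $\Delta>0$ for $t\le0$. The next lemma says that the optimal flow cannot compress volume much.

**Lemma 3.** *There is $C_0\ge1$ such that, if $(\omega,t)\in\Pi$ is optimal and $\Delta(\omega,t)\ne0$, then*
$$0<\Delta(\omega,t)\le C_0\,\Delta(\omega,t')\qquad\text{for all }t'\in[-1,t].$$

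*Proof.* The Jacobi fields $D(X,P)(\omega,\cdot)\,e$, $e\in\mathbb R^n$, are the solutions $(\delta x,\delta p)$ of the linearized Hamiltonian system with $\delta p=\nabla^2W\,\delta x$ on arrival at $\Gamma$. Suppose $\Delta(\omega,t_1)=0$ for some $t_1\in(0,t)$. Then a nonzero Jacobi field has $\delta x=0$ at time to go $t_1$.

The input of the extremal is continuous and interior to $\mathcal U$, and it minimizes $\int_0^t\tilde L+W(x(t))$ for fixed initial state. The second variation is therefore positive semidefinite. With $\mathcal H=\tilde L+\langle p,f\rangle$, its bilinear form is
$$\mathcal Q(v,v')=\int\big\langle \mathcal H_{uu}v+\mathcal H_{ux}\delta x+G^\top\delta p,\ v'\big\rangle ,$$
where $\delta x,\delta p$ are the variations of state and adjoint caused by $v$.

Let $v$ be zero until the time to go is $t_1$, and equal to the input variation of the Jacobi field afterwards. On the second interval, $(\delta x,\delta p)$ is that Jacobi field, and the first factor of the integrand vanishes. Thus $\mathcal Q(v,v)=0$, and semidefiniteness gives $\mathcal Q(v,\cdot)=0$. The first factor then vanishes throughout. So $(\delta x,\delta p)$ is a nonzero Jacobi field with $\delta x=0$ at time to go $t$, contradicting $\Delta(\omega,t)\neq0$.

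Hence $\Delta(\omega,\cdot)>0$ on $[-1,t]$. On this interval the symmetric matrix $M=DP\,(DX)^{-1}$ satisfies
$$\partial_tM=H_{xx}+H_{xp}M+MH_{px}+MH_{pp}M .$$
Since $H_{pp}\preceq0$, variation of constants gives $M\preceq CI$ with a uniform constant $C$. Therefore
$$\partial_t\log\Delta=-\operatorname{tr}H_{px}+\operatorname{tr}(-H_{pp}M)$$
is uniformly bounded above. ∎

### C. Regular Columns

Fix a small $\eta>0$ with $1/\eta\in\mathbb N$. Let $r>0$ be sufficiently small and put $\lambda=r^\eta$. From now on, constants may depend on the data and on $\eta$, but not on $r$.

A family of smooth functions of $x$, indexed by $r$, is of class $\mathscr S_0$ if
$$|\partial^\alpha F|\le C_\alpha r^{-|\alpha|}\quad\text{for all multi-indices }\alpha .$$
It is of class $\mathscr S$ if $r^bF\in\mathscr S_0$ for some fixed $b$. Both classes are algebras, and $\mathscr S$ is closed under differentiation. Applying a fixed smooth function to elements of $\mathscr S_0$, with values in a fixed compact subset of its domain, gives an element of $\mathscr S_0$.

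Divide each $\Pi$ into $O(\lambda^{-n})$ boxes $q$ with sides between $\lambda/2$ and $\lambda$. On $q$, let $X_q,S_q,\Delta_q$ be the Taylor polynomials of degree $N=10/\eta$. Their errors in $C^1(q)$ are at most $r^9$.

A *level* is a number $\ell\in\{\lambda,\lambda^2,\dots,r/\lambda\}$, and $\rho_\ell=r/\ell\le\lambda$. The number of levels does not depend on $r$. Call $\theta$ *$\ell$-bad* if, for some box $q\ni\theta$, one of the following holds:

- (B1) $\Delta_q(\theta)<\ell$;
- (B2) $|\nabla\Delta_q(\theta)|>\Delta_q(\theta)^2/r$;
- (B3) $S_{q'}(\theta')+\Lambda|X_q(\theta)-X_{q'}(\theta')|<S_q(\theta)-r^8$ for some $\theta'$ in some box $q'$ of some chart.

Let $\mathcal N_\ell$ be the set of $(\omega,t)\in\Pi$ such that $(\omega,t')$ is $\ell$-bad for some $t'\in[-1,t]$.

The set $\mathcal N_\ell$ is a union of $O(\lambda^{-2n})$ semialgebraic sets, each defined by a formula of fixed size and degree. By the Tarski–Seidenberg theorem, the boundary of each lies in the zero set of a nonzero polynomial of bounded degree. Within a fixed ball and for $\rho\le1$, the $\rho$-neighbourhood of such a zero set has volume at most $C\rho$, with $C$ independent of the coefficients [15]. Hence
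$$\operatorname{vol}\{\theta\in\Pi\setminus\mathcal N_\ell\mid\operatorname{dist}_\infty(\theta,\mathcal N_\ell)\le4\rho_\ell\}\le C\lambda^{-2n}\rho_\ell .\tag{8}$$

An *anchor of level $\ell$* is an optimal $\theta_*=(\omega_*,t_*)\in\Pi_0$ with $S(\theta_*)\le c$ and $\operatorname{dist}_\infty(\theta_*,\mathcal N_\ell)>4\rho_\ell$. Its *column* is
$$\mathcal C=\{(\omega,t)\mid|\omega-\omega_*|_\infty<3\rho_\ell,\ -\tfrac12<t<t_*+3\rho_\ell\}.$$

**Lemma 4.** *Let $\mathcal C$ be a column of level $\ell$. Every $\theta\in\mathcal C$ has $S(\theta)\le c+1$ and is the unique optimal point of $\Theta$ over $X(\theta)$. The map $X$ is a diffeomorphism of $\mathcal C$ onto an open set. If $|\partial^\alpha F|\le C_\alpha\rho_\ell^{-|\alpha|}$ on $\mathcal C$ for all $\alpha$, then $F\circ X^{-1}\in\mathscr S_0$, with constants independent of the column.*

*Proof.* Let $\mathcal C^+$ be defined like $\mathcal C$, with $4$ and $-1$ in place of $3$ and $-\frac12$. It contains no $\ell$-bad point $(\omega,t)$, since otherwise $(\omega,\max\{t,t_*\})\in\mathcal N_\ell$. Since also $S$ increases with $t$,
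$$\Delta\ge\ell/2,\qquad|\nabla\Delta|\le2\Delta^2/r,\qquad S\le c+C\lambda\le c+1\qquad\text{on }\mathcal C^+.\tag{9}$$
Fix $\theta=(\omega,t)\in\mathcal C$ and put $x=X(\theta)$.

*(i) Optimality and uniqueness.* If $t\le t_0$, then $\theta$ is optimal and $W$ is smooth near $x$. By (6), every optimal $\theta'$ over $x$ has $P(\theta')=\nabla W(x)=P(\theta)$, so $\theta'=\theta$.

Now let $t>t_0$. We have $\|DX^{-1}\|\le C\lambda/r$ on $\mathcal C^+$, and $DX$ is Lipschitz. Thus $X$ is injective on the ball $B_r(\theta)\subset\mathcal C^+$, and the image of this ball contains $B_{r^2}(x)$. On the latter ball, the branch $\phi=S\circ X^{-1}$ satisfies $\nabla\phi=P\circ X^{-1}$ and $\|\nabla^2\phi\|\le1/r$.

All of $B_{r^2}(x)$ lies within $C\lambda$ of the image of the optimal point $(\omega_*,\min\{t,t_*\})$. That point has time to go at least $t_0/2$, so its value exceeds $c_0$ by a fixed amount. Its image is therefore at a fixed distance from $\{W\le c_0\}$. Hence $c_0\le W\le\phi\le c+1$ on $B_{r^2}(x)$. By Lemma 2, each point of this ball has an optimal preimage. Using it as competitor in the negation of (B3) yields
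$$W\ge\phi-2r^8\quad\text{on }B_{r^2}(x).$$

Let $\theta'\in\Theta$ be optimal over $x$. For $|\xi|=r^4$, (6) and $W(x)\le\phi(x)$ give
$$\phi(x)+\langle P(\theta),\xi\rangle-r^7-2r^8\le W(x+\xi)\le\phi(x)+\langle P(\theta'),\xi\rangle+\Lambda r^8 .$$
Thus $|P(\theta)-P(\theta')|\le2r^3$. By part 3 of Lemma 2, $\theta'\in B_r(\theta)$, and injectivity forces $\theta'=\theta$. In particular, $X$ is injective on $\mathcal C$, and by (9) it is a diffeomorphism.

*(ii) Derivative bounds.* Put $\rho=r/\Delta$. By (9), $\rho$ is $2$-Lipschitz on $\mathcal C^+$ and $\rho\le2\rho_\ell\le2\lambda$. The ball of radius $\rho(\theta)/4$ about $\theta$ therefore lies in $\mathcal C^+$, and $0<\Delta\le2\Delta(\theta)$ on it.

On this ball, the Taylor polynomial of $\Delta$ at $\theta$ of any fixed degree $j\ge1/\eta$ is bounded by $2\Delta(\theta)+C\lambda^j\le C\Delta(\theta)$. Equivalence of norms on polynomials of degree $j$ gives
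$$|\partial^\alpha\Delta|\le C_\alpha\Delta\rho^{-|\alpha|},\qquad\text{hence}\qquad|\partial^\alpha\rho|\le C_\alpha\rho^{1-|\alpha|}\quad\text{on }\mathcal C.$$
In the coordinates $\theta$,
$$r\,\partial_{x_i}=\pm\rho\sum_j(\operatorname{adj}DX)_{ji}\,\partial_{\theta_j}.$$
By Leibniz' rule, this operator preserves the class of functions with $|\partial^\alpha F|\le C_\alpha\rho^{-|\alpha|}$ for all $\alpha$. The given $F$ lies in this class because $\rho\le2\rho_\ell$. Iterating proves the last claim. ∎

### D. The Lost Volume

**Lemma 5.** *The set of $x$ with $c_0\le W(x)\le c$ that are not the image of an anchor has volume at most $Cr\lambda^{-2n-1}$.*

*Proof.* By Lemma 2 and the area formula, it suffices to bound $\int|\Delta|\,d\theta$, in each chart, over the optimal $\theta\in\Pi_0$ with $S\le c$ that are not anchors.

Points with $|\Delta|\le2C_0r/\lambda$ contribute at most $Cr/\lambda$. For any other $\theta=(\omega,t)$, Lemma 3 gives $\Delta(\theta)>0$. Let $\ell$ be the largest level with $2C_0\ell\le\Delta(\theta)$, so that $\Delta(\theta)\le C\ell/\lambda$.

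*(i) Points with $\theta\notin\mathcal N_\ell$.* They belong to the set in (8). Each level therefore contributes at most
$$C(\ell/\lambda)\,\lambda^{-2n}\rho_\ell=Cr\lambda^{-2n-1}.$$

*(ii) Points with $\theta\in\mathcal N_\ell$.* Some $\theta'=(\omega,t')$ with $t'\le t$ is $\ell$-bad. It is optimal, so (7) excludes (B3). Lemma 3 gives $\Delta(\theta')\ge2\ell$, which excludes (B1). Hence (B2) holds, and there is a power of two $b\in[r,C]$ with
$$b\le\Delta(\theta')\le2b,\qquad|\nabla\Delta(\theta')|\ge b^2/(2r).\tag{10}$$

Fix $b$ and $\omega$, and let $I$ be the set of times $t$ that arise in this way. If $I\neq\varnothing$, let $t_2=\sup I$ and let $t_1$ be the smallest $t'\ge-1$ satisfying (10). Then $I\subset[t_1,t_2]$, and Lemma 3 gives $0<\Delta(\omega,\cdot)\le2C_0b$ on $[t_1,t_2)$.

On $J=[t_1,\min\{t_2,t_1+\lambda\}]$, each component of $\nabla\Delta(\omega,\cdot)$ is within $r^9$ of a polynomial of degree $N$. By the Remez inequality [16], the modulus of such a polynomial is at least a fixed fraction of its maximum on half of $J$. Since $b^2/r\ge r$, (10) shows that half of $\{\omega\}\times J$ lies in
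$$Y_b=\{\theta\in\Pi\mid|\Delta|\le2C_0b,\ |\nabla\Delta|\ge b^2/(Cr)\}.$$
As $t_2-t_1\le C|J|/\lambda$, the total contribution of this $b$ is at most $Cb\lambda^{-1}\operatorname{vol}Y_b$.

At a point of $Y_b\cap q$ we have $|\Delta_q|\le3C_0b$ and $|\partial_j\Delta_q|\ge b^2/(Cr)$ for some $j$. On a line in direction $j$, the polynomial $\Delta_q$ has at most $N$ intervals of monotonicity, so these two inequalities hold on a set of length at most $Cr/b$. Each such line meets $O(1/\lambda)$ boxes. Hence $\operatorname{vol}Y_b\le Cr/(b\lambda)$.

Summing over the $O(\log(1/r))$ values of $b$, case (ii) contributes at most $Cr\lambda^{-2}\log(1/r)\le Cr\lambda^{-3}$. ∎

### E. The Barrier

Let $\mathcal O$ be the union of $\operatorname{int}\Omega$ and the images of all columns. By Lemma 4, $W\le c+1$ on $\mathcal O$, and both $W$ and the feedback $\kappa^*=\upsilon(\cdot,\nabla W)$ are of class $\mathscr S_0$ there. The values of $\kappa^*$ lie in a fixed compact subset of $\operatorname{int}\mathcal U$.

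A dot will denote the derivative along $f(\cdot,\kappa^*)$. On a column this derivative is $-\partial_t$. Throughout $\mathcal O$,
$$\dot W=-\tilde L(\cdot,\kappa^*).\tag{11}$$

**Lemma 6.** *There is $a_0>0$ with the following property. For each $a\in(0,a_0]$ there are $\gamma_1>0$ and $h:\mathbb R^n\to[-1,1]$ of class $\mathscr S_0$ such that:*

1. *$\{h<1\}\subset\mathcal O$;*
2. *$h=-1$ on $\{W\le2c_0\}$, and on $\{W\le c\}$ outside a set of volume $Cr\lambda^{-2n-1}$;*
3. *on $\{h<3/4\}$, the function $-\dot h-ah-\gamma_1$ is a sum of $O(r^{-n})$ squares of functions that are uniformly of class $\mathscr S$.*

*Proof.* Fix three smooth functions on $\mathbb R$:

- $\varphi$ equals $1$ on $[-1,1]$ and is supported in $[-2,2]$;
- $\Phi$ equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$, and $-\Phi'$ is the square of a smooth function;
- $\Psi$ equals $1$ on $(-\infty,\frac14]$ and $-1$ on $[\frac34,\infty)$, and $\Psi'=-\psi^2$ with $\psi$ smooth and positive on $(\frac14,\frac34)$.

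For each chart and level $\ell$, divide the $\omega$-space into cubes of side $\rho_\ell$. Over each cube that carries anchors of level $\ell$, select one whose $t_*$ is within $\rho_\ell$ of the supremum. Index the selected anchors by $\nu$; there are $O(r^{-n})$ of them. On the corresponding column, set
$$\beta_\nu(\omega,t)=\Phi\Big(\frac{t-t_*}{\rho_\ell}\Big)\prod_{i=1}^{n-1}\varphi\Big(\frac{\omega_i-\omega_{*i}}{\rho_\ell}\Big)^2 .$$
The part of its support with $t\ge0$ is a compact subset of the column. By Lemma 4, transporting $\beta_\nu$ by $X$ and extending by zero gives a function of class $\mathscr S_0$ on $\{W>c_0\}$. Its derivative $\dot\beta_\nu=-\partial_t\beta_\nu$ is the square of a function of class $\mathscr S$. By the uniqueness in Lemma 4, each $x$ lies in the images of only boundedly many selected columns.

On $\{W>c_0\}$, put
$$\beta_0=\Phi\Big(\frac W{2c_0}\Big),\qquad\beta=\beta_0+\sum_\nu\beta_\nu,\qquad B=\beta-\frac W{4(c+1)},$$
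where $\beta_0=0$ outside $\Omega$. Define $h=\Psi(B)$ where $\beta>0$, $h=1$ where $\beta<\frac14$, and $h=-1$ on $\{W\le2c_0\}$. These definitions agree on the overlaps. So $h\in\mathscr S_0$, and claim 1 holds.

At the image of any anchor with $W>c_0$ we have $\beta\ge1$, hence $h=-1$. Claim 2 now follows from Lemma 5.

Finally, by (11),
$$-\dot h-ah=\sum_\nu\psi(B)^2\dot\beta_\nu+\Big[\psi(B)^2\Big(\dot\beta_0+\frac{\tilde L}{4(c+1)}\Big)-ah\Big],$$
where $\psi(B)$ is read as zero on $\{W\le2c_0\}$. The terms of the sum are squares. The bracket is of class $\mathscr S_0$, and $\dot\beta_0\ge0$. Where $h\le-\frac12$, the bracket is at least $a/2$. Where $-\frac12<h<\frac34$, both $\psi(B)$ and $\tilde L$ have positive lower bounds independent of $r$, and so does the bracket if $a_0$ is small. Thus the bracket is at least some $2\gamma_1>0$. After subtracting $\gamma_1$, it has a square root of class $\mathscr S_0$. ∎

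## IV. Polynomial Synthesis

We now convert the smooth objects into a certificate. Classes refer to the cube $[-2,2]^n$, and $f$ again denotes the polynomial dynamics.

### A. Sum-of-Squares Certificates

Put $D=\lceil r^{-1-\eta}\rceil$. Call a family *negligible* if it is $O(r^j)$ for every $j$, uniformly on $[-1,1]^n$. By the multivariate Jackson theorem [17], the best approximation of $F$ in $C^1([-1,1]^n)$ by polynomials of degree $D$ has error at most $C_jD^{1-j}\|F\|_{C^j([-2,2]^n)}$.

Hence every $F\in\mathscr S$ has an *approximant* of degree $D$ whose error, together with its gradient, is negligible. If $F(0)=0$, we subtract a constant so that the approximant also vanishes at $0$.

Choose $A$ with $A(1-|x|^2)\ge2$ on $\mathcal X$. Add to $h$ a fixed nonnegative smooth function that vanishes on $\mathcal X$, so that $h+A(1-|x|^2)\ge1$ on $[-2,2]^n$. This does not affect claims 1–3 of Lemma 6. The square root of $h+A(1-|x|^2)$ is of class $\mathscr S_0$. Let $\hat\sigma$ be its approximant, and define
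$$\hat h=\hat\sigma^2-A(1-|x|^2).\tag{12}$$
Then $\hat h-h$ and its gradient are negligible, and $\hat{\mathcal R}$ lies in the unit ball. For small $r$,
$$\{h=-1\}\subset\{\hat h<0\},\qquad\hat{\mathcal R}\subset\{h<\tfrac34\}.\tag{13}$$

**Lemma 7.** *Let $F\in\mathscr S$, and let $\hat F$ be a polynomial of degree $O(D)$ with $\hat F-F$ negligible. Suppose that*
$$F=\mu\,m+\sum_i\sigma_i^2\quad\text{on }\{h<\tfrac34\},$$
*where, for a fixed $b$, we have $r^b\le\mu\le1$ and there are $O(r^{-b})$ functions $\sigma_i$, uniformly of class $\mathscr S$. Suppose further that either*

1. *$m=1$; or*
2. *$m=|x|^2$, all $\sigma_i(0)=0$, $\hat F(0)=0$, and $\nabla\hat F(0)=0$.*

*Then, for small $r$, there is $s\in\Sigma[x]$ of degree $O(D)$ with $\hat F+s\hat h\in\Sigma[x]$.*

*Proof.* Take smooth functions $\chi_1,\chi_2$ of $h$ with $\chi_1^2+\chi_2^2=1$, such that $\chi_1=0$ for $h\ge\frac12$ and $\chi_2=0$ for $h\le\frac14$. Let $K$ be a fixed power of $1/r$, so large that $E=(F-\mu m)/K$ is of class $\mathscr S_0$ and $|E|\le\frac18$. On the whole cube,
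$$F=\mu m+\sum_i(\chi_1\sigma_i)^2+\big(\sqrt K\chi_2\sqrt{h+E}\big)^2-\big(\sqrt K\chi_2\big)^2h .$$
Each function being squared is of class $\mathscr S$. Replacing them by their approximants gives
$$\hat F=\mu m+e+s'-s''\hat h,\qquad s',s''\in\Sigma[x],$$
where all degrees are $O(D)$ and the polynomial $e$ is negligible. By (12), $1-|x|^2=(\hat\sigma^2-\hat h)/A$. It therefore suffices to show that $\mu m+e$ lies in
$$\mathcal M=\Sigma[x]+(1-|x|^2)\,\Sigma[x],$$
with degrees $O(D)$.

Let $T_j,U_j$ be the Chebyshev polynomials and $T_\alpha=\prod_iT_{\alpha_i}(x_i)$. The identities
$$1\pm T_\alpha=\tfrac12(1\pm T_\alpha)^2+\tfrac12(1-T_\alpha^2),$$
$$1-T_\alpha^2=\sum_i(1-x_i^2)\,U_{\alpha_i-1}(x_i)^2\prod_{j<i}T_{\alpha_j}(x_j)^2,$$
with $U_{-1}=0$, show that $1\pm T_\alpha\in\mathcal M$.

Expand $e=\sum e_\alpha T_\alpha$. There are $O(D^n)$ coefficients, each bounded by $2^n\sup_{[-1,1]^n}|e|$, so $\sum|e_\alpha|$ is negligible. Consequently,
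$$\mu+e=\Big(\mu-\sum|e_\alpha|\Big)+\sum|e_\alpha|\,(1+\operatorname{sgn}(e_\alpha)T_\alpha)\in\mathcal M .$$
This settles case 1.

In case 2, all functions being squared vanish at $0$, so $e(0)=0$ and $\nabla e(0)=0$. By Taylor's formula and Markov's inequality, $e=\sum_{i,j}x_ix_je_{ij}$ with negligible polynomials $e_{ij}$. Then
$$\mu|x|^2+e=\tfrac14\sum_{i,j,\pm}(x_i\pm x_j)^2\Big(\frac\mu n\pm e_{ij}\Big),$$
and the preceding argument applies to each factor $\mu/n\pm e_{ij}$. ∎

### B. Proof of Theorem 1

We may assume $a\le a_0$, since a larger gain is accommodated in (2c) by adding a constant to $s_2$. Given $d$, set
$$r=d^{-1/(1+2\eta)},\qquad\varepsilon=d^{-k-1}.$$
Every degree of order $O(D)$ is then at most $d$ when $d$ is large.

*The polynomials.* Let $\chi\in[0,1]$ be a smooth function of $h$, equal to $1$ for $h\le\frac34$ and to $0$ for $h\ge\frac78$. The functions
$$\kappa=\chi\kappa^*,\qquad V=\chi W+(1-\chi)|x|^2$$
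are of class $\mathscr S_0$ on the whole cube, and $\kappa(0)=0$. Let $\hat\kappa$ be the approximant of $\kappa$.

Fix a small $\gamma\in(0,1)$, independent of $r$, with $V\ge2\gamma|x|^2$ and $Q\succeq\gamma I$. Near the origin, $V=W_0$, and Taylor's formula gives $V-\gamma|x|^2=|Z(x)^{1/2}x|^2$ for a fixed smooth positive definite matrix $Z$. Away from the origin, $V-\gamma|x|^2$ has a square root of class $\mathscr S_0$. A fixed partition of unity by squares therefore yields
$$V-\gamma|x|^2=\sum_{i=0}^nv_i^2,\qquad v_i\in\mathscr S_0,\quad v_i(0)=0.$$
With the approximants $\hat v_i$, define
$$\hat V=(1+\varepsilon)\Big(\gamma|x|^2+\sum_i\hat v_i^2\Big).$$
Then $\hat V(0)=0$ and (2a) holds. The difference $\hat V-(1+\varepsilon)V$ and its gradient are negligible. By (13), $\hat h(0)<0$.

*Conditions (2b)–(2d).* On $\mathcal O$, the functions $-g$ and $1-\langle w_i,\kappa^*\rangle$ are of class $\mathscr S_0$ and have positive lower bounds independent of $r$; for $-g$ this is (5). If $\gamma$ is small, subtracting $2\gamma$ leaves squares of functions of class $\mathscr S_0$. Case 1 of Lemma 7, with $\mu=\gamma$, gives (2b) and (2d). If also $2\gamma\le\gamma_1$, the same case and claim 3 of Lemma 6 give (2c).

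*Condition (2e).* Put
$$F=-(1+\varepsilon)\langle\nabla V,f(\cdot,\kappa)\rangle-L(\cdot,\kappa),\qquad\hat F=-\langle\nabla\hat V,f(\cdot,\hat\kappa)\rangle-L(\cdot,\hat\kappa).$$
Their difference is negligible, and $\hat F$ vanishes at $0$ together with its gradient. By (4) and (11), on $\{h<\frac34\}$,
$$F=\varepsilon\gamma|x|^2+\varepsilon\big(x^\top(Q-\gamma I)x+\kappa^\top R\kappa\big)+(1+\varepsilon)\Big(\pi^2+\sum_i\zeta(\langle w_i,\kappa\rangle)^2\Big).$$
All terms after the first are sums of squares of functions of class $\mathscr S_0$ that vanish at $0$. Case 2 of Lemma 7, with $\mu=\varepsilon\gamma$, gives (2e).

*The estimates.* By (5), (13), and Lemma 6,
$$\operatorname{vol}\big(\{V_{\rm t}\le c\}\setminus\hat{\mathcal R}\big)\le Cr^{1-(2n+1)\eta}=Cd^{-\frac{1-(2n+1)\eta}{1+2\eta}}.$$
For $\eta$ small and $d$ large this is at most $d^{-1+\delta}$, also after undoing the scaling of the state. On $\hat{\mathcal R}$ we have $V=W\le\min\{V_{\rm t},c+1\}$, and therefore
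$$\hat V\le W+(c+2)\varepsilon\le V_{\rm t}+d^{-k}$$
for large $d$. ∎

## V. A Matching Example

We prove Theorem 2 for
$$\dot x_1=-x_1(1+x_2^2),\qquad\dot x_2=-x_2+u,\qquad L=|x|^2+u^2 .$$
The linearization is stable. For large $x_1$ it pays to move $x_2$ away from zero, and the two directions are equally good.

### A. The Value Function

For an initial state $x$ and $u\in L^2(0,\infty)$, write $y$ for the second state component. The cost is
$$J(x,u)=\|y\|_2^2+\|u\|_2^2+x_1^2\int_0^\infty\exp\Big(-2t-2\int_0^ty^2\Big)dt .$$
Both $\|y\|_2$ and $\|y\|_\infty$ are at most $|x_2|+\|u\|_2$. The functional is coercive and weakly lower semicontinuous in $u$, and its first two derivatives in $x$ are bounded on bounded sets. Hence $V^*(x)=\min_uJ(x,u)$ is attained and locally Lipschitz.

Let $z(t)\in[0,x_1^2/2]$ be the integral of the squared first state component over $[t,\infty)$. Stationarity of a minimizer reads
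$$u(t)=-\int_t^\infty e^{t-s}\,(1-2z(s))\,y(s)\,ds.$$
Optimal states and inputs are thus uniformly bounded for bounded $x$. Moreover,
$$\dot y=-y+u,\qquad\dot u=u+(1-2z)y,\qquad\partial_{x_2}J(x,u)=-2u(0).\tag{14}$$

For $x_2=0$ and any fixed nonzero input, the integral multiplying $x_1^2$ in $J$ is less than $\frac12$. So there is $\xi>0$ such that $V^*(x_1,0)\le x_1^2/2-1$ for all $x_1\ge\xi$.

For $x_1\in[\xi,\xi+2]$ and $x_2=0$, the value $|u(0)|$ of a minimizer is bounded away from zero. Otherwise, the linear system in (14) would make $y$ arbitrarily small on arbitrarily long intervals, and the cost would exceed $x_1^2/2-\frac12$. By symmetry, $-u$ is a minimizer as well.

For $s\in[1,2]$, let $v(\phi)=V^*(\xi+s\cos\phi,\ s\sin\phi)$. Bounding $V^*$ by $\min_\pm J(\cdot,\pm u)$ and using (14), we find $\varkappa,\phi_0>0$, independent of $s$, with
$$v(\phi)\le v(0)-\varkappa|\phi|\qquad\text{for }|\phi|\le\phi_0 .\tag{15}$$

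### B. Proof of Theorem 2

Let $\mathcal D$ be the closed disc of radius $2$ about $(\xi,0)$, and put $c=\max_{\mathcal D}V^*$. Take a ball $\mathcal X_{\rm t}$ and an interval $\mathcal U_{\rm t}$, both centred at zero, that contain all optimal states and inputs from $\mathcal D$. Let $\mathcal X$ and $\mathcal U$ be twice as large. Then $V_{\rm t}=V^*$ on $\mathcal D$, and Lemma 1 gives $\hat V\ge V^*$ on $\hat{\mathcal R}$.

Suppose that the set in Theorem 2 has area below $\varepsilon=\gamma_0/d$, where $\gamma_0\le1$. By Fubini's theorem there is a radius $s\in[1,2]$ such that the restriction $\hat v$ of $\hat V$ to that circle satisfies $|\hat v-v|\le\varepsilon$ outside a set of angles of measure at most $\varepsilon$. The function $\hat v$ is a trigonometric polynomial of degree at most $d$. The constants below do not depend on $d$, $s$, or $\gamma_0$.

Convolving the Lipschitz function $v$ with a Jackson kernel gives a trigonometric polynomial $v_d$ of degree at most $d$ with $|v_d-v|\le C/d$ and $|v_d'|\le C$.

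We use the trigonometric Remez inequality [16, Theorem 5.1.2]: a trigonometric polynomial of degree $d$ that is bounded by $1$ outside a set of measure $\varepsilon\le\pi/2$ is bounded by $e^{4d\varepsilon}$ everywhere. It gives $|\hat v-v_d|\le C/d$ on the whole circle. Two applications of Bernstein's inequality then yield $|\hat v'|\le C$ and $|\hat v''|\le C_1d$, where we may take $C_1\ge\varkappa/\phi_0$.

Every angle is within $\varepsilon$ of a nonexceptional one, so $|\hat v-v|\le C_2\varepsilon$ everywhere. For $0<\phi\le\phi_0$, (15) now gives
$$-C_1d\,\phi^2\le\hat v(\phi)+\hat v(-\phi)-2\hat v(0)\le-2\varkappa\phi+4C_2\varepsilon .$$
Taking $\phi=\varkappa/(C_1d)$ shows that $\gamma_0\ge\varkappa^2/(4C_1C_2)$. Any smaller $\gamma_0\in(0,1]$ therefore has the asserted property. ∎

### C. Discussion

The lower bound restricts only the degree of $\hat V$, so a richer barrier or feedback cannot improve the exponent. The upper bound shows that the barrier has a second role besides enforcing constraints. It removes the states near which the value function is hard to approximate, and this is why the certified cost converges faster than any prescribed power.

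Theorem 1 has three limitations. First, it is an existence result for a nonconvex program. It does not assert that a local solver, or the particular objective used in [1], finds these certificates. Second, the threshold for $d$ is not explicit and may grow rapidly with the dimension and with $c$. Third, the rate is proved for a fixed tightening. Without tightening, Corollary 1 gives convergence to the cost of strictly feasible trajectories, but no rate.

## VI. Conclusion

For polynomial control-affine systems with stabilizable linearization and quadratic cost, one QP with SOS-certified ingredients can match infinite-horizon optimal control under any fixed tightening of compact constraints. On a given sublevel set of the optimal cost, degree $\varepsilon^{-1-o(1)}$ suffices to lose only volume $\varepsilon$, with excess cost below any fixed power of $\varepsilon$. The exponent is optimal. It remains open whether degree $\varepsilon^{-1-o(1)}$ also gives accuracy $\varepsilon$ when the benchmark may use the constraints up to their boundary.
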